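\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defin}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\bf Low-rank collaborative filtering without repeated recommendations: minimax regret and the price of coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a recommender that serves $m$ users from $n$ items for $T$ rounds, sees noisy rewards, and may never give a user the same item twice. For an incoherent, well-conditioned mean reward matrix of low rank, the best known regret grows as $T^{2/3}$, and square-root bounds have required latent clusters. We show that the minimax regret per user is $\sqrt{T(1+n/m)}$ up to logarithmic factors, at every fixed rank, whenever $T\le n/16$ and this rate is below the trivial bound. The rate is attained by a polynomial-time algorithm called CARD, which splits the problem into one small regression for each user and one for each item. We also show that incoherence cannot be dropped, even at rank one. For $m=n$, every learner then has worst-case regret of order at least $\min\{T,n^{1/4}\}$. Under the bipartite planted clique conjecture, polynomial-time learners also miss the square-root rate by a polynomial factor at every horizon $T=n^{x}$ with $1/2<x<1$.
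\end{abstract}

\section{Introduction}\label{sec1}
A film, a book or a news story is normally recommended to a customer only once. The reward of a user--item pair then cannot be estimated by repeating it, and whatever is learned from one pair is useful only for other pairs. \citet{BCS} formalize online collaborative filtering under this constraint with a model of latent user types. \citet{BK} give regret bounds for user--user and item--item methods in a model with random types, and \citet{Ariu} analyze several models with noisy feedback. The work closest to ours is \citet{Blocked}, on blocked collaborative bandits. There, each of $m$ users receives one of $n$ items in each of $T$ rounds, and a pair may be used at most $B$ times. Their main theorem gives per-user regret $\tilde O(\sqrt{T(1+n/m)})$ when the users form a bounded number of clusters with identical rewards, $B$ is of order $\log T$, and incoherence and conditioning assumptions hold. For low-rank rewards without clusters they have an explore-then-commit method with regret $\tilde O(T^{2/3}(1+n/m)^{1/3})$.

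More is known when repetition is unrestricted. \citet{JainPal} obtain square-root regret at rank one and $T^{2/3}$ at general rank. \citet{Lattice} and \citet{Lee} treat clustered users, the latter without any incoherence assumption; see also \citet{LuZhang}. \citet{BabyPal} assume that all items are mixtures of a few extreme ones. \citet{Jedra} treat incoherent, well-conditioned matrices of any fixed rank, and their bound amounts to $\tilde O(n^{1/4}\sqrt T)$ per user when $m=n$. None of these results applies when repetition is forbidden. To our knowledge, the minimax regret for general low-rank rewards has remained open in that case.

This paper determines it. The contributions are the following.
\begin{itemize}
\item[(i)] We give a polynomial-time algorithm with per-user regret $\tilde O(\sqrt{T(1+n/m)})$ for incoherent, well-conditioned matrices of any fixed rank. It never repeats a recommendation. It needs no clusters, extreme items or reward gaps, and no condition on submatrices.
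\item[(ii)] We prove a matching lower bound in the same model. So the rate is minimax optimal up to logarithmic factors, for all ratios $n/m$ and all $T\le n/16$.
\item[(iii)] We show that the rate fails without incoherence. With two user types and $m=n$, the regret can be linear in $T$ for all $T\le n^{1/4}$. For horizons between $\sqrt n$ and $n$ we prove a computational lower bound. These results contrast with the bound of \citet{Lee}, which holds for all clustered matrices when repetition is allowed.
\end{itemize}

Like \citet{Jun} and \citet{Jedra}, we linearize the reward matrix around a spectral estimate. The linearized model has dimension of order $m+n$, and a regression in it can amplify the linearization error by the square root of that dimension. Our main step avoids this loss. In the regression of a user, we replace the unknown item vectors by fresh, crude, unbiased estimates. The user sees distinct items, so the errors of these estimates average out along with the reward noise. The same is done for each item, and every regression then has dimension equal to the rank. The use of independent replicates to remove bias is classical \citep{Fuller,DML}. We also borrow selection by leverage from linear bandits \citep{Auer,APS}, and the accept-and-reject principle from \citet{BWV}.

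Section \ref{sec2} defines the model. Section \ref{sec3} builds the algorithm, first with an oracle and then from data. Section \ref{sec4} bounds its regret, and Section \ref{sec5} gives the lower bounds. Section \ref{sec6} discusses what remains open. All proofs are in the appendix.

\textbf{\textit{Notations.}}
Write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For a matrix $M$, the transpose is $M'$, the rows and columns are $M(u,:)$ and $M(:,i)$, and the $j$-th largest singular value is $\sigma_j(M)$. The spectral norm, the Frobenius norm and the largest absolute entry are $\|M\|$, $\|M\|_F$ and $\|M\|_{\max}$. Vector norms are Euclidean unless marked otherwise, and $\circ$ is the entrywise product. The letters $C$ and $c$ stand for positive absolute constants whose values may change between lines, and $\tilde O$ hides logarithmic factors. Throughout,
\[
\rho=1+n/m,\qquad \eps=\sqrt{\rho/T},\qquad L=\log(e(m+n)).
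\]

\section{The low-rank model without repetition}\label{sec2}
Let $Y\in[-1,1]^{m\times n}$ have independent entries and unknown mean $M=\E[Y]$. Fix a horizon $1\le T\le n$. In round $t$, the learner chooses for every user $u$ an item $i_t(u)$ that $u$ has not received before. It then observes $Y(u,i_t(u))$ for all $u$. Its choices may depend on earlier rounds and on internal randomness. The regret per user is
\begin{equation}\label{regret}
\mathcal R=\frac1m\sum_{u=1}^m\Big(\max_{S\subseteq[n],\,|S|=T}\ \sum_{i\in S}M(u,i)-\sum_{t=1}^TM(u,i_t(u))\Big).
\end{equation}
Always $0\le\mathcal R\le2T\|M\|_{\max}$.

\begin{defin}
For $0<w\le1$ and $\nu\ge1$, let $\cM(w,\nu)$ be the set of nonzero $m\times n$ matrices $M$ that satisfy, with $r=\mathrm{rank}(M)$,
\[
\|M\|_{\max}\le w\qquad\text{and}\qquad\sigma_r(M)\ge w\sqrt{mn}/\nu .
\]
\end{defin}
The learner knows $w$, $\nu$ and $T$, but not $r$. The single parameter $\nu$ summarizes the usual assumptions of matrix completion.

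\begin{prop}\label{basic}
Let $M=U\Lambda V'$ be the compact singular value decomposition of a nonzero $M\in[-1,1]^{m\times n}$ of rank $r$.
\begin{itemize}
\item If $M\in\cM(w,\nu)$, then $r\le\nu^2$, $\|U(u,:)\|\le\nu/\sqrt m$ and $\|V(i,:)\|\le\nu/\sqrt n$ for all $u,i$.
\item Suppose that $\sigma_1(M)\le\kappa\sigma_r(M)$ and that $M$ is $\mu$-incoherent, meaning $\|U(u,:)\|^2\le\mu r/m$ and $\|V(i,:)\|^2\le\mu r/n$ for all $u,i$. Then $M\in\cM(\|M\|_{\max},\kappa\mu r)$.
\end{itemize}
\end{prop}

\section{Algorithm}\label{sec3}
The algorithm keeps a set of candidate items for each user and shrinks it over time. To do so cheaply, it must predict all candidate pairs while sampling mostly candidate pairs. Different users have different candidates, so these pairs need not form a submatrix. We first explain the prediction step with an oracle and then remove the oracle.

\subsection{The ideal regressions and the corner sets}
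We use the following known identity, which underlies the generalized Nystr\"om method \citep{Naka}.

\begin{lem}\label{skeleton}
Let $M$ have rank $r$. Let $F\in\R^{m\times r}$ and $G\in\R^{n\times r}$ be such that $K=F'MG/(mn)$ is invertible. Set $\bar a_u=G'M(u,:)'/n$ and $\bar b_i=F'M(:,i)/m$. Then $M(u,i)=\bar a_u'K^{-1}\bar b_i$ for all $u,i$.
\end{lem}

The identity is exact even when $F$ and $G$ are rough. Moreover, $\bar a_u$ and $\bar b_i$ are linear in $M$, so they can be estimated by uniform sampling.

Suppose, then, that $M(u,i)$ is close to $a_u'Hb_i$ for a known matrix $H$, and that we have pilot estimates $\tilde a_u$ and $\tilde b_i$. Set
\[
x_u=a_u-\tilde a_u,\qquad y_i=b_i-\tilde b_i,\qquad f_i=H\tilde b_i,\qquad h_u=H'\tilde a_u,
\]
and define the remainder $e(u,i)$ by
\begin{equation}\label{linear}
M(u,i)=\tilde a_u'H\tilde b_i+f_i'x_u+h_u'y_i+e(u,i).
\end{equation}
If $M(u,i)=a_u'Hb_i$ exactly, then $e(u,i)=x_u'Hy_i$ is of second order. Rearranging Eq.~(\ref{linear}) gives
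\begin{equation}\label{ideal}
M(u,i)-h_u'b_i=f_i'x_u+e(u,i),\qquad M(u,i)-f_i'a_u=h_u'y_i+e(u,i).
\end{equation}
Thus, if an oracle subtracted $h_u'b_i$ from each reward, user $u$ could learn $x_u$ by an $r$-dimensional regression on the known vectors $f_i$. Likewise, item $i$ could learn $y_i$ by a regression on the $h_u$. We call these the ideal regressions.

Each regression needs a design made of distinct pairs. Given a list of vectors $z_1,z_2,\dots\in\R^r$ and $0<\alpha\le1$, start from $\Sigma=I_r$ and scan the list. Whenever $z_j'\Sigma^{-1}z_j>\alpha^2$, select $j$ and add $z_jz_j'$ to $\Sigma$. Call the set $\mathcal I$ of selected indices a corner set. It is small, and it covers every vector that was not selected.

\begin{lem}\label{corner}
(Corner sets). Suppose that the list has at most $N$ vectors, each of norm at most $R$. Then $|\mathcal I|\le2r\alpha^{-2}\log(1+NR^2)$. For the final $\Sigma$ and every $i\notin\mathcal I$,
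\[
\|\Sigma^{-1}z_i\|^2+\sum_{j\in\mathcal I}(z_j'\Sigma^{-1}z_i)^2\le\alpha^2 .
\]
\end{lem}

\subsection{The CARD algorithm}
Fix absolute constants $C_0$ and $C_1$, sufficiently large for the proofs in the appendix. Set
\begin{gather*}
\gamma=w/\nu,\qquad g_*=C_1\nu^4L^2\eps,\qquad s=\eps T\sqrt L/w,\qquad p=s/n,\\
g_\ell=2^{-\ell}w,\qquad\alpha_\ell=g_\ell/(C_0\sqrt L),\qquad Q_\ell=\lceil\nu L\eps T/g_\ell\rceil .
\end{gather*}
Let $\ell_*$ be the largest $\ell$ with $g_\ell\ge g_*$. The algorithm uses two devices.

\emph{Passes.} A pass lasts $\lceil2s\rceil$ rounds. It draws a mask $\Omega\in\{0,1\}^{m\times n}$ with independent Bernoulli$(p)$ entries, independently of everything else. It recommends every pair in the mask that has not been recommended before, and fills spare rounds with arbitrary new items. Afterwards $Y$ is known on the whole mask.

The first pass, with mask $\Omega_0$, produces $F$ and $G$. Let $Y^\circ$ be $Y$ with the entries in $\Omega_0$ replaced by zero. Any later mask $\Omega$ gives the vectors
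\[
a_u(\Omega)=\frac1{pn}\sum_{i}\Omega(u,i)Y^\circ(u,i)G(i,:)',\qquad
b_i(\Omega)=\frac1{pm}\sum_{u}\Omega(u,i)Y^\circ(u,i)F(u,:)'.
\]
From now on, $a_u$ and $b_i$ denote their expectations over $\Omega$ alone:
\begin{equation}\label{targets}
a_u=G'Y^\circ(u,:)'/n,\qquad b_i=F'Y^\circ(:,i)/m .
\end{equation}
These targets are defined by the realized rewards. A pass is therefore exactly unbiased for them, even though it reuses rewards that were seen earlier. A fresh pass will play the role of the oracle.

\emph{Plans.} User $u$ has a plan $P_u\subseteq[n]$, a candidate set $S_u$ disjoint from $P_u$, and $k_u=T-|P_u|$ free slots. To \emph{move} an item is to transfer it from $S_u$ to $P_u$. To \emph{retire} $u$ is to move $k_u$ arbitrary candidates and discard the others. A user who has not been retired is \emph{active}.

\begin{algorithm}[t]
\caption{\textbf{Corner-based Accept and Reject with Debiasing (CARD)}}\label{alg}
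\small
\textbf{Input:} $m,n,T,w,\nu$.
\begin{enumerate}
\item Run a pass with mask $\Omega_0$. Let $\hat U,\hat V$ contain the singular vectors of $Z=p^{-1}\Omega_0\circ Y$ whose singular values exceed $\gamma\sqrt{mn}/2$. Obtain $F$ and $G$ from $\sqrt m\,\hat U$ and $\sqrt n\,\hat V$ by rescaling every row longer than $\nu$ to length $\nu$.
\item Run a pass with mask $\Omega_1$. Set $\tilde a_u=a_u(\Omega_1)$, $\tilde b_i=b_i(\Omega_1)$, $\tilde K=m^{-1}\sum_uF(u,:)'\tilde a_u'$ and $H=\tilde K^{-1}$. Compute all $f_i$ and $h_u$. Set $P_u=\emptyset$ and $S_u=[n]$.
\item For each level $\ell=1,\dots,\ell_*$:
\begin{enumerate}
\item For each active $u$, let $X_u$ be the set of items in $S_u$ that $u$ has already received. If $k_u\le|X_u|+Q_\ell$, retire $u$. Otherwise move all items of $X_u$.
\item Set $\mathcal I_u=\mathcal J_i=\emptyset$ and $\Sigma_u=\Gamma_i=I$ for all $u,i$. For each active $u$, scan the items $i\in S_u$.

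If $f_i'\Sigma_u^{-1}f_i>\alpha_\ell^2$, select $(u,i)$, put $i$ in $\mathcal I_u$ and add $f_if_i'$ to $\Sigma_u$.

Otherwise, if $h_u'\Gamma_i^{-1}h_u>\alpha_\ell^2$, select $(u,i)$, put $u$ in $\mathcal J_i$ and add $h_uh_u'$ to $\Gamma_i$.

If $u$ reaches $Q_\ell$ selected pairs, end its scan and call it \emph{saturated}.
\item For each active $u$, pad its selected items to $Q_\ell$ items of $S_u$, move them, and recommend them in the next $Q_\ell$ rounds. During these rounds, retired users receive new items from their plans. Then retire the saturated users.
\item Run a pass with a fresh mask $\Omega$, and set $\hat a_u=a_u(\Omega)$, $\hat b_i=b_i(\Omega)$. Compute
\begin{gather*}
\hat x_u=\Sigma_u^{-1}\sum_{j\in\mathcal I_u}f_j\big(Y(u,j)-h_u'\hat b_j\big),\qquad
\hat y_i=\Gamma_i^{-1}\sum_{v\in\mathcal J_i}h_v\big(Y(v,i)-f_i'\hat a_v\big),\\
\hat M_\ell(u,i)=\tilde a_u'H\tilde b_i+f_i'\hat x_u+h_u'\hat y_i .
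\end{gather*}
\item For each active $u$, let $\hat\theta_u$ be the $k_u$-th largest value of $\hat M_\ell(u,\cdot)$ on $S_u$. Move the candidates with estimate above $\hat\theta_u+2g_\ell$, and discard those with estimate below $\hat\theta_u-2g_\ell$.
\end{enumerate}
\item Retire all active users. In the remaining rounds, give each user new items from its plan.
\end{enumerate}
\end{algorithm}

The full procedure is Algorithm \ref{alg}. It falls back on arbitrary new items in four cases: if $w<2g_*$, if step 1 keeps no singular vector, if $\tilde K$ is singular, or if a row of some mask has more than $2s$ ones. The computation consists of one singular value decomposition and, at each level, one scan of the pairs with small matrix updates. It therefore takes polynomial time.

\section{Regret bounds}\label{sec4}
If $w<2g_*$, every learner has regret at most $4g_*T$, which is already of the order we aim for. The two lemmas below concern the remaining case.

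\begin{assum}\label{a1}
$M\in\cM(w,\nu)$ and $w\ge2g_*$.
\end{assum}

Steps 1 and 2 make the remainder in Eq.~(\ref{linear}) of order $\eps$, up to factors of $\nu$ and $L$, in every entry.

\begin{lem}\label{pilot}
(Row-wise error of the pilot). Under Assumption \ref{a1}, the following holds with probability at least $1-(m+n)^{-3}$. Steps 1 and 2 are completed with exactly $r$ singular vectors, and for all $u,i$,
\[
\|x_u\|,\|y_i\|\le1,\qquad\|f_i\|,\|h_u\|\le16\nu,\qquad|e(u,i)|\le C\nu^3\sqrt L\,\eps .
\]
\end{lem}

The next lemma is the core of the analysis. It places no condition on the shape of the candidate sets.

\begin{lem}\label{predict}
(Entrywise error on the candidates). Under Assumption \ref{a1}, with probability at least $1-(m+n)^{-2}$ the algorithm never falls back, and at every level $\ell$:
\begin{itemize}
\item all sets $\mathcal I_u$ and $\mathcal J_i$ have at most $C\nu^2L/\alpha_\ell^2$ elements;
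\item $|\hat M_\ell(u,i)-M(u,i)|\le g_\ell$ for every active $u$ and every $i\in S_u$ at the start of step 3(e).
\end{itemize}
\end{lem}

We can now state the main result.

\begin{thm}\label{main}
For all $m,n$, all $T\le n$ and all $M\in\cM(w,\nu)$, CARD never repeats a recommendation, and
\[
\mathcal R\le C\nu^4L^2\sqrt{T(1+n/m)}
\]
with probability at least $1-(m+n)^{-2}$. The same bound holds for $\E[\mathcal R]$.
\end{thm}

\begin{cor}\label{budget}
Suppose that the rank, the incoherence and the condition number of $M$ are bounded by known constants, and that $\|M\|_{\max}$ is known up to a constant factor. Then the regret of CARD is $\tilde O(\sqrt{T(1+n/m)})$. Suppose instead that both the learner and the benchmark may use each pair $B$ times, with independent rewards and $T\le nB$. Then regret $\tilde O(\sqrt{T(1+nB/m)})$ is attainable in polynomial time.
\end{cor}

For $B$ of order $\log T$, this is the rate of \citet{Blocked} with the cluster assumption removed. For $B=1$, it improves their exponent for general low-rank matrices from $2/3$ to $1/2$.

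\begin{rem}
Gaussian noise of variance at most one costs only a further factor of order $\sqrt L$. With probability at least $1-(m+n)^{-2}$, clipping all noise variables to $[-C\sqrt L,C\sqrt L]$ changes none of them. The clipped noise has mean zero, so Theorem \ref{main} applies after the rewards are divided by $1+C\sqrt L$.
\end{rem}

\section{Lower bounds}\label{sec5}
All rewards in this section take values in $\{-1,1\}$. The first result shows that the dependence of Theorem \ref{main} on $m$, $n$ and $T$ is optimal. Some restriction on $T$ is needed, because the regret is zero when $T=n$.

\begin{thm}\label{lower}
Let $m\ge2$, $T\le n/16$, $0<w\le1$ and $\nu\ge3$. For every learner there is a rank-one $M\in\cM(w,\nu)$ with
\[
\E[\mathcal R]\ge c\min\Big\{wT,\ \sqrt{T(1+n/m)}\Big\}.
\]
\end{thm}

Together with Theorem \ref{main} and the trivial bound $2wT$, this determines the minimax regret over $\cM(w,\nu)$ up to a factor $C\nu^4L^2$. We next remove incoherence and keep the condition number equal to one.

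\begin{thm}\label{cold}
Let $T\le n/16$. For every learner there is an $M\in[-1,1]^{m\times n}$ of rank at most one, with at most two distinct rows, such that
\[
\E[\mathcal R]\ge c\min\big\{T,\ n^{1/2}m^{-1/4}\big\}.
\]
\end{thm}

In the hard instance, a few items are liked by half of the users and disliked by the others, and all remaining items are neutral. A single reward from a polarizing item is a fair coin. Nothing can be learned until one user receives two such items, and this is rare.

For $m=n$, Theorem \ref{cold} rules out the square-root rate when $T\ll\sqrt n$. For longer horizons we use the bipartite planted clique conjecture \citep[see][]{BB20}, in the following form.

\begin{assum}\label{bpc}
Consider testing whether an $n\times d$ matrix of independent fair bits has had a uniformly random $k_1\times k_2$ submatrix overwritten with ones. If $d=n^{\Theta(1)}$, $k_1=o(\sqrt n)$ and $k_2=o(\sqrt d)$, then no randomized polynomial-time test has both error probabilities tending to zero.
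\end{assum}

\begin{thm}\label{hard}
Let $m=n$ and $T=\lfloor n^x\rfloor$ for a fixed $x\in(1/2,1)$, and set
\[
\psi(x)=\min\Big\{x-\frac14,\ \frac{1+x}4\Big\}>\frac x2 .
\]
Under Assumption \ref{bpc}, for every $\psi_0<\psi(x)$, no polynomial-time learner has $\E[\mathcal R]=O(n^{\psi_0})$ uniformly over rank-one matrices $M\in[-1,1]^{n\times n}$.
\end{thm}

For example, at $T=n^{2/3}$ the regret exponent of a polynomial-time learner is at least $5/12$, while CARD attains $1/3$ on incoherent matrices.

\section{Discussion and conclusion}\label{sec6}
We have determined the minimax regret of low-rank collaborative filtering without repetition, under the standard assumptions of matrix completion, and have attained it in polynomial time. The lower bounds show that incoherence is a real requirement in this model, even for two user types.

Several questions remain. The factor $\nu^4$ has not been optimized, and we do not obtain the optimal dependence on a growing rank. We do not know whether the condition number can be dropped while incoherence is kept. We prove no upper bounds matching Theorems \ref{cold} and \ref{hard}. In particular, we have not shown that an inefficient learner can beat the bound of Theorem \ref{hard} on all rank-one matrices. Finally, Corollary \ref{budget} may lose a factor $\sqrt B$, so it is not sharp for large budgets.

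\appendix
\section{Basic properties}
\subsection{Proof of Proposition \ref{basic}}
\begin{proof}
For the first claim, $r\sigma_r(M)^2\le\|M\|_F^2\le w^2mn$ gives $r\le\nu^2$. Since $U(u,:)=M(u,:)V\Lambda^{-1}$, we have $\|U(u,:)\|\le w\sqrt n/\sigma_r(M)\le\nu/\sqrt m$. The bound for $V$ is symmetric. For the second claim,
\[
|M(u,i)|\le\sigma_1(M)\|U(u,:)\|\|V(i,:)\|\le\kappa\mu r\,\sigma_r(M)/\sqrt{mn}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{skeleton}}
\begin{proof}
The matrix $F'MG=(F'U)\Lambda(V'G)$ is invertible, so its three square factors are invertible. Hence $MG(F'MG)^{-1}F'M=U\Lambda V'=M$, which is the claim.
\end{proof}

\subsection{Proof of Lemma \ref{corner}}
\begin{proof}
This is the determinant argument of linear bandits \citep{APS}. Each selection multiplies $\det\Sigma$ by $1+z_j'\Sigma^{-1}z_j>1+\alpha^2\ge e^{\alpha^2/2}$. The determinant starts at one and never exceeds $(1+NR^2)^r$. This bounds $|\mathcal I|$. The left side of the second inequality equals $z_i'\Sigma^{-1}z_i$. This quantity was at most $\alpha^2$ when $i$ was scanned, and it can only decrease afterwards.
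\end{proof}

\section{Proofs of the regret bounds}
We use Bernstein's inequality in the following form \citep[Theorem 1.6]{Tropp}. Let $W_j$ be independent, centered $d_1\times d_2$ matrices with $\|W_j\|\le R$. Suppose that $\sum_j\E[W_jW_j']$ and $\sum_j\E[W_j'W_j]$ have norm at most $v$. Then
\[
\mathbb P\Big(\Big\|\sum_jW_j\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).
\]
So for scalars and for $m\times n$ matrices, the sum has norm at most $C(\sqrt{vL}+RL)$ except with probability $(m+n)^{-10}$. We apply Hoeffding's and Chernoff's inequalities at the same level. There are $O((m+n)^3)$ such applications in total, so union bounds give the stated probabilities. In the proofs of Lemmas \ref{pilot} and \ref{predict}, $C$ does not depend on $C_0$ or $C_1$.

Set $\eta=\sqrt{\rho L/s}$, so that $\eta^2=w\eps\sqrt L$. Since $T\le n$, we have $1/m+1/n=\rho/n\le\eps^2$. Assumption \ref{a1} gives
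\begin{equation}\label{params}
\eps\le\frac{w}{C_1\nu^4L^2},\qquad\eta\le\frac{w}{\sqrt{C_1}\,\nu^2},\qquad\max\Big\{\frac L{pm},\frac L{pn}\Big\}\le\eta^2,\qquad C_1L\le s\le\frac T{C_1L}.
\end{equation}
In particular, $p\le1$, $\nu^4\le1/\eps\le\sqrt n$ and $1\le\ell_*\le L$. By Chernoff's inequality, we may assume that every mask has at most $2pn=2s$ ones in each row and at most $2pm$ ones in each column.

\subsection{Proof of Lemma \ref{pilot}}
\begin{proof}
\emph{The matrices $F$ and $G$.} The entries of $Z-M$ are independent, centered, bounded by $2/p$, and of variance at most $1/p$. Bernstein's inequality and Eq.~(\ref{params}) give
\[
\|Z-M\|\le C(\eta+\eta^2)\sqrt{mn}\le C\eta\sqrt{mn}.
\]
Note that $\sqrt r\,\eta/\gamma\le C_1^{-1/2}$. By Weyl's inequality, step 1 keeps exactly $r$ singular values. Collect them in the diagonal matrix $\hat\Lambda$. Then
\[
(I-UU')\hat U=(I-UU')(Z-M)\hat V\hat\Lambda^{-1}.
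\]
Let $O$ be the orthogonal polar factor of $U'\hat U$. We obtain
\[
\|\hat U-UO\|_F\le\sqrt2\,\|(I-UU')\hat U\|_F\le C\sqrt r\,\eta/\gamma\le1/2 .
\]
By Proposition \ref{basic}, the rows of $\sqrt m\,UO$ lie in the ball of radius $\nu$. Projection onto this ball does not increase distances, so $\|F/\sqrt m-UO\|_F\le1/2$. It follows that $\sigma_r(U'F/\sqrt m)\ge1/2$. Shrinking rows cannot increase the spectral norm, so $\|F\|\le\sqrt m$. In the same way, $\sigma_r(V'G/\sqrt n)\ge1/2$ and $\|G\|\le\sqrt n$. Therefore Lemma \ref{skeleton} applies, and
\[
\sigma_r(K)\ge\gamma/4,\qquad\|\bar a_u\|\le w,\qquad\|\bar b_i\|\le w .
\]

\emph{The targets.} By Eq.~(\ref{targets}),
\[
a_u-\bar a_u=\frac1n\sum_{i:\,\Omega_0(u,i)=0}(Y-M)(u,i)G(i,:)'-\frac1n\sum_{i:\,\Omega_0(u,i)=1}M(u,i)G(i,:)'.
\]
Condition on $\Omega_0$ and the rewards in it, which determine $G$. By Hoeffding's inequality, each coordinate of the first term is at most $C\sqrt{L/n}$ in absolute value. The second term has norm at most $2pw\nu\le2\nu\sqrt L\,\eps$. The columns are treated in the same way. Hence
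\[
\|a_u-\bar a_u\|,\ \|b_i-\bar b_i\|\le\beta:=C\nu\sqrt L\,\eps,
\]
and $\beta/\gamma\le C/C_1$ by Eq.~(\ref{params}).

\emph{The pilot estimates.} Now condition on $Y$ and $\Omega_0$, so that only $\Omega_1$ is random. A coordinate of $x_u$ is a sum of independent centered terms, each bounded by $\nu/(pn)$, with total variance at most $1/(pn)$. Its absolute value is therefore at most $C(\eta+\nu\eta^2)\le C\eta$. The same holds for $y_i$, so
\[
\|x_u\|,\|y_i\|\le C\sqrt r\,\eta\le w/2 .
\]
In particular, $a_u$, $b_i$, $\tilde a_u$ and $\tilde b_i$ all have norm at most $2w$. Next,
\[
\tilde K-K=\frac1m\sum_uF(u,:)'(a_u-\bar a_u)'-\frac1m\sum_uF(u,:)'x_u'.
\]
The first matrix has norm at most $\beta$. An entry of the second is a sum of $mn$ independent centered terms, each bounded by $\nu^2/(pmn)$, with total variance at most $1/(pmn)$. Since $L/(pmn)\le\eta^2\eps^2$, the entry is at most $C\eta\eps$ in absolute value. The second matrix thus has norm at most $Cr\eta\eps\le C\eps$. Hence $\|\tilde K-K\|\le C\beta\le\gamma/8$. So $\tilde K$ is invertible, $\|H\|\le8/\gamma$, and $\|f_i\|,\|h_u\|\le16\nu$.

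\emph{The remainder.} By Lemma \ref{skeleton} and Eq.~(\ref{linear}),
\[
e(u,i)=\bar a_u'K^{-1}(\tilde K-K)H\bar b_i+(\bar a_u'H\bar b_i-a_u'Hb_i)+x_u'Hy_i .
\]
The three terms are bounded in absolute value by $C\nu^2\beta$, $C\nu\beta$ and $Cr\eta^2/\gamma$. Each of these is at most $C\nu^3\sqrt L\,\eps$.
\end{proof}

\subsection{Proof of Lemma \ref{predict}}
\begin{proof}
Let $\mathcal E$ be the event of Lemma \ref{pilot}. It is determined by $Y$, $\Omega_0$ and $\Omega_1$. Fix a level $\ell$ and write $\alpha=\alpha_\ell$.

The set $\mathcal I_u$ is a corner set for the vectors $f_i$ scanned for user $u$. The set $\mathcal J_i$ is a corner set for those $h_u$ for which $(u,i)$ reaches the second test of step 3(b). On $\mathcal E$, Lemma \ref{corner} gives the first claim, because $\log(1+256\nu^2(m+n))\le CL$.

Let $u$ be active and $i\in S_u$ at the start of step 3(e). Then $u$ was not saturated, so $(u,i)$ was scanned and was selected by neither test. Set $\omega_j=f_j'\Sigma_u^{-1}f_i$ for $j\in\mathcal I_u$. By Lemma \ref{corner}, $\|\omega\|\le\alpha$ and $\|\Sigma_u^{-1}f_i\|\le\alpha$. Substituting Eq.~(\ref{ideal}) into the definition of $\hat x_u$ yields
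\begin{align*}
f_i'(\hat x_u-x_u)={}&-f_i'\Sigma_u^{-1}x_u+\sum_{j\in\mathcal I_u}\omega_je(u,j)\\
&+\sum_{j\in\mathcal I_u}\omega_j(Y-M)(u,j)-\sum_{j\in\mathcal I_u}\omega_jh_u'(\hat b_j-b_j).
\end{align*}
We bound the absolute values of the four terms in turn.
\begin{itemize}
\item On $\mathcal E$, the first is at most $\alpha$.
\item On $\mathcal E$, we have $\|\omega\|_1\le\alpha\sqrt{|\mathcal I_u|}\le C\nu\sqrt L$. So the second is at most $C\nu^4L\eps$.
\item For the third, condition only on the history before the rewards of step 3(c). This history determines $\mathcal I_u$, $\omega$ and the pairs that reach step 3(e). Because of step 3(a), no entry $Y(u,j)$ with $j\in\mathcal I_u$ has been revealed. These entries are therefore conditionally independent with means $M(u,j)$. Hoeffding's inequality bounds the term by $C\alpha\sqrt L$.
\item For the fourth, condition on all of $Y$ and on the history before step 3(d), and suppose that $\mathcal E$ holds. Only the fresh mask $\Omega$ is then random, and the term is, up to sign,
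\[
\frac1{pm}\sum_{j\in\mathcal I_u}\sum_{v=1}^m\omega_j\,\big(F(v,:)h_u\big)\,Y^\circ(v,j)\,\big(\Omega(v,j)-p\big).
\]
The items $j$ are distinct, so the summands are independent. They are centered and bounded by $16\alpha\nu^2/(pm)$. Their total variance is at most $\|\omega\|^2\|Fh_u\|^2/(pm^2)\le256\alpha^2\nu^2/(pm)$. By Bernstein's inequality and Eq.~(\ref{params}), the term is at most $C\alpha(\nu\eta+\nu^2\eta^2)\le C\alpha$.
\end{itemize}
Exchanging users and items gives the same bounds for $h_u'(\hat y_i-y_i)$. By Eq.~(\ref{linear}),
\begin{align*}
|\hat M_\ell(u,i)-M(u,i)|&\le|f_i'(\hat x_u-x_u)|+|h_u'(\hat y_i-y_i)|+|e(u,i)|\\
&\le C(\alpha\sqrt L+\nu^4L\eps)\le C(C_0^{-1}+C_1^{-1})g_\ell\le g_\ell .
\end{align*}
A union bound over pairs and levels completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
We may suppose that Assumption \ref{a1} holds. Constants may now depend on $C_0$ and $C_1$.

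\emph{Feasibility.} The passes take $T_0=(\ell_*+2)\lceil2s\rceil\le9Ls\le9T/C_1$ rounds. Since $Q_\ell\le2\nu L\eps T/g_\ell$, step 3(c) takes at most $4\nu L\eps T/g_*\le4T/C_1$ rounds over all levels. So step 4 is reached before the horizon.

Every operation preserves $0\le k_u\le|S_u|$. Indeed, a user who is active after step 3(a) has $k_u>Q_\ell$ and only new candidates, so step 3(c) can be carried out. Step 3(e) moves fewer than $k_u$ items and discards none of the $k_u$ items with the largest estimates. A retired user has $|P_u|=T$, so its plan contains a new item in every round. Hence no recommendation is repeated.

\emph{The value of a plan.} Work on the event of Lemma \ref{predict}, and define
\[
\Phi_u=\sum_{i\in P_u}M(u,i)+\max_{S\subseteq S_u,\,|S|=k_u}\ \sum_{i\in S}M(u,i).
\]
Initially, $\Phi_u$ is the benchmark of user $u$ in Eq.~(\ref{regret}). At the end, it is the value of the final plan. Define the width of $S_u$ as the largest difference between two values of $M(u,\cdot)$ on $S_u$. A move lowers $\Phi_u$ by at most the width, because the moved item either belongs to a maximizing set $S$ or replaces one of its elements.

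Step 3(e) does not lower $\Phi_u$ at all. To see this, let $\theta_u$ be the $k_u$-th largest value of $M(u,\cdot)$ on $S_u$, so that $|\theta_u-\hat\theta_u|\le g_\ell$. A moved item has mean above $\theta_u$ and belongs to every maximizing set. A discarded item has mean below $\theta_u$ and belongs to none.

The surviving candidates have means within $3g_\ell$ of $\hat\theta_u$. The initial width is at most $2w$. Consequently, the width is at most $12g_\ell$ throughout level $\ell$, and at most $6g_{\ell_*}\le12g_*$ in step 4.

\emph{The losses.} There are four sources of regret.
\begin{itemize}
\item At level $\ell$, apart from the retirement of a saturated user, steps 3(a) and 3(c) make at most $|X_u|+Q_\ell$ moves for user $u$. The sets $X_u$ of different levels are disjoint and consist of items recommended during passes. So these moves cost each user at most
\[
2wT_0+12\sum_\ell g_\ell Q_\ell\le2wT_0+C\nu L^2\eps T .
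\]
\item At level $\ell$, at most $C(m+n)\nu^2L^2/g_\ell^2$ pairs are selected, and each saturated user accounts for $Q_\ell$ of them. Retiring such a user costs at most $12g_\ell T$. Averaged over the users and summed over the levels, this is at most
\[
\sum_\ell\frac{C\rho\nu^2L^2T}{g_\ell Q_\ell}\le\frac{C\nu L^2\rho}{\eps}=C\nu L^2\eps T .
\]
\item The retirements in step 4 cost each user at most $12g_*T$.
\item Every item recommended outside the passes belongs to the final plan. So the $T$ items that a user receives differ from its plan in at most $T_0$ items. This costs at most $2wT_0$.
\end{itemize}
Since $wT_0\le9L^{3/2}\eps T$ and $\eps T=\sqrt{\rho T}$, the total is at most $C\nu^4L^2\sqrt{\rho T}$. The failure event adds at most $2T/(m+n)^2\le1$ to the expectation.
\end{proof}

\subsection{Proof of Corollary \ref{budget}}
\begin{proof}
The first claim follows from Proposition \ref{basic} and Theorem \ref{main}. For the second, replace each item by $B$ copies. This keeps $\|M\|_{\max}$, multiplies $n$ by $B$, and multiplies each singular value by $\sqrt B$. So $w$ and $\nu$ are unchanged, and Theorem \ref{main} applies with $nB$ items.
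\end{proof}

\section{Proofs of the lower bounds}
The transcript of a run consists of the learner's random seed, its recommendations and the observed rewards. We use the chain rule for the Kullback--Leibler divergence, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and two elementary facts. First, two laws on $\{-1,1\}$ with means $y,z\in[-1/2,1/2]$ satisfy
\begin{equation}\label{kl}
\mathrm{KL}\le\chi^2=\frac{(y-z)^2}{1-z^2}\le2(y-z)^2 .
\end{equation}
Second, if $X\sim\mathrm{Binomial}(n,T/n)$, then
\begin{equation}\label{binom}
\E[\min\{T,X\}]=T-\tfrac12\E|X-T|\ge T-\tfrac12\sqrt T\ge T/2 .
\end{equation}
In the first two proofs we draw $M$ at random and bound the average regret, which suffices.

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
\emph{The term $\sqrt T$.} Let $\delta=\min\{w/2,1/(4\sqrt T)\}$. Fix $b\in\{-1,1\}^n$ with at least $T$ entries of each sign. Set $a_u=w/2$ for $\lceil m/2\rceil$ users, and let the other $a_u$ be independent and uniform on $\{-\delta,\delta\}$. Then $M=ab'\in\cM(w,3)$.

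Take a user $u$ of the second kind and fix all other signs. By Eq.~(\ref{kl}), the transcripts for $a_u=\delta$ and $a_u=-\delta$ have divergence at most $8\delta^2T\le1/2$. Their total variation distance is therefore at most $1/2$. So in each round, $u$ receives an item of the wrong sign with probability at least $1/4$, at a cost of $2\delta$. At least a third of the users are of the second kind. Hence $\E[\mathcal R]\ge\delta T/6$.

\emph{The term $\sqrt{Tn/m}$.} Let $q=T/n$ and $\delta=\min\{w/6,\frac1{12}\sqrt{n/(mT)}\}$. Set $M(u,i)=w/3+\delta\xi_i$ with independent $\xi_i\sim\mathrm{Bernoulli}(q)$. This matrix has rank one and belongs to $\cM(w,3)$.

Let $N_i\le m$ be the number of users who receive item $i$, and let $\bar N_i=\E[N_i\mid\xi_i=0]$. Since $\sum_iN_i=mT$, we have $\sum_i\bar N_i\le mT/(1-q)\le2mT$. By Eq.~(\ref{kl}), the divergence of the transcript law given $\xi_i=0$ from that given $\xi_i=1$ is at most $2\delta^2\bar N_i$. Thus $\E[N_i\mid\xi_i=1]\le\bar N_i+m\delta\sqrt{\bar N_i}$. By the Cauchy--Schwarz inequality,
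\[
\E\sum_i\xi_iN_i\le q\big(2mT+m\delta\sqrt{2nmT}\big)=mT\big(2q+\delta\sqrt{2mT/n}\big)\le mT/4 .
\]
With Eq.~(\ref{binom}), this gives $\E[\mathcal R]\ge\delta T/4$. The larger of the two bounds proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{cold}}
\begin{proof}
Let $q=T/n$ and $g=\min\{1/2,\ n^{1/2}/(5m^{1/4}T)\}$. Set $M=g\,ab'$, where all coordinates of $a$ and $b$ are independent. Each $a_u$ is a fair sign, and each $b_i$ equals $1$, $-1$ or $0$ with probabilities $q$, $q$ and $1-2q$.

Let $\mathbb P$ be the joint law of $b$ and the transcript. Let $\mathbb P_0$ be their joint law when all rewards are replaced by independent fair signs. Under $\mathbb P_0$, the vector $b$ is independent of the transcript. Set
\[
A_{u,t}=\sum_{j<t}b_{i_j(u)}Y(u,i_j(u)).
\]
Under $\mathbb P$, given $b$ and the first $t-1$ rounds, the signs $a_u$ are independent with means $\tanh(A_{u,t}\,\mathrm{artanh}\,g)$. Since $\mathrm{artanh}\,g\le2g$, the next reward of user $u$ has a conditional mean of absolute value at most $\min\{1/2,\ 2g^2|b_{i_t(u)}A_{u,t}|\}$. By the chain rule and Eq.~(\ref{kl}),
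\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P)\le8g^4\sum_{u,t}\E_0\big[b_{i_t(u)}^2A_{u,t}^2\big]=8g^4\sum_{u,t}(2q)^2(t-1)\le\frac{16g^4mT^4}{n^2}\le\frac1{32}.
\]
For the equality, condition on the transcript and use that the items of one user are distinct. Hence $\mathrm{TV}(\mathbb P_0,\mathbb P)\le1/8$.

Under $\mathbb P_0$, the expected fraction of recommendations with $b_i\ne0$ is $2q\le1/8$. Under $\mathbb P$ it is therefore at most $1/4$, and the learner's expected reward per user is at most $gT/4$.

For a fixed user, the numbers $X^+$ and $X^-$ of items with means $g$ and $-g$ are both $\mathrm{Binomial}(n,q)$. The benchmark of this user is at least $g\min\{T,X^+\}-gT\,\mathbf 1\{X^->n-T\}$. By Eq.~(\ref{binom}) and Markov's inequality, its expectation is at least $gT(1/2-1/15)$. Therefore $\E[\mathcal R]\ge gT/6$.
\end{proof}

\subsection{Proof of Theorem \ref{hard}}
\begin{proof}
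Suppose that such a learner exists. We use it to build a test that contradicts Assumption \ref{bpc}. The passage from bits to Gaussians, and the use of rotations and cloning, follow \citet{MaWu} and \citet{BBH}. The additional task is to simulate an adaptive learner on $n$ items from only about $T$ columns. We call a quantity negligible if it is $n^{-\omega(1)}$. Real numbers are handled with polynomially many bits, which has a negligible effect on the law of the signs produced below.

Fix $0<\delta<\min\{1/4,\psi(x)-\psi_0\}$. Let $d$ be the power of two in $[T,2T)$, and set
\[
k_1=\lfloor n^{1/2-\delta}\rfloor,\qquad k_2=\lfloor d^{1/2}n^{-\delta}\rfloor,\qquad D=\lceil\log^2n\rceil,\qquad\lambda=\sqrt{k_1}\,D^{-5/2}.
\]
Let $q\in\{1,2,4,\dots\}$ be the smallest power of two with $q\ge8Td/(nk_2)$, and set $g=\lambda/(2\sqrt{nq})$. Then $q$ is of order $\max\{1,n^{3x/2-1+\delta}\}$, and
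\begin{equation}\label{exponents}
\frac{qk_2}d\le\max\Big\{\frac{k_2}d,\frac{16T}n\Big\}\to0,\qquad gT\ge n^{\psi(x)-\delta-o(1)} .
\end{equation}
In particular, $q$ divides $d$ for large $n$, $gT\to\infty$, and $n^{\psi_0}=o(gT)$.

\emph{Step 1: Gaussian entries.} Let $\varphi$ be the standard normal density. Replace each one in the input by a draw from $N(1/D,1)$. Replace each zero by a draw from the density proportional to $(2\varphi(y)-\varphi(y-1/D))_+$, obtained by rejection from $\varphi$. The positive part has an effect only for $y>D\log2$. So a fair bit becomes $N(0,1)$, up to negligible total variation. We may thus treat the resulting matrix as standard Gaussian noise under the null hypothesis. Under the alternative, it is that noise plus $D^{-1}\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal B}'$, where $\mathcal A\times\mathcal B$ is the planted submatrix.

\emph{Step 2: rotations.} Multiply on the left by a uniformly random orthogonal matrix. Multiply on the right by a block diagonal matrix of normalized $q\times q$ Hadamard blocks. The law of the noise is unchanged, and the signal becomes $D^{-1}\sqrt{k_1}\,vz'$. Here $v$ is uniform on the unit sphere, $\|z\|=\sqrt{k_2}$, and $(v,z)$ is independent of the noise. With probability tending to one, the following hold.
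\begin{itemize}
\item We have $\max_u|v_u|\le D/\sqrt n$, so all entries of the signal lie in $[-1,1]$.
\item At least half of the $|v_u|$ are at least $1/(2\sqrt n)$, because $\mathbb P(|N(0,1)|\ge1/2)>0.6$.
\item At least $qk_2/2$ coordinates of $z$ equal $\pm q^{-1/2}$. Indeed, a planted column that is alone in its block yields $q$ such coordinates. By Eq.~(\ref{exponents}), the expected fraction of planted columns that are not alone tends to zero.
\end{itemize}

\emph{Step 3: copies and signs.} Append $D-1$ independent standard normals to each entry, and apply an orthogonal matrix whose first column has all entries $D^{-1/2}$. This turns $N(\theta,1)$ into $D$ independent copies of $N(\theta/\sqrt D,1)$. Turn each copy $y$ into a random sign whose conditional mean is $y/D$ clipped to $[-1,1]$. Clipping has a negligible effect when $|\theta|\le1$. Up to total variation $o(1)$, we now have $D$ signs for each $(u,j)\in[n]\times[d]$, all independent given $(v,z)$. Their mean is zero under the null and $\lambda v_uz_j$ under the alternative.

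\emph{Step 4: the test.} Give each item $i$ an independent uniform column $\pi(i)\in[d]$ and an independent fair sign $\chi_i$. Hide both from the learner, and run it. When it recommends $i$ to $u$, return $\chi_i$ times the next unused sign of $(u,\pi(i))$. Declare the alternative if the signs of some pair run out, or if the total reward exceeds $ngT/4$.

For the analysis, extend each list of $D$ signs to an infinite list with the same law. The extended run is an exact run of the learner with independent rewards. Its mean matrix is zero under the null. Under the alternative, it is the rank-one matrix $M(u,i)=\lambda v_u\chi_iz_{\pi(i)}$. In both cases, the total reward minus the sum of the means of the recommended pairs is a martingale sum with variance at most $nT=o((ngT)^2)$.

Under the null, the extended transcript is independent of $\pi$. Given the transcript, the $T$ distinct items of a user have independent uniform columns. Since $T\le d$, some pair needs more than $D$ signs with probability at most $nd/D!\to0$. By Chebyshev's inequality, the total reward also stays below the threshold with probability tending to one.

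Under the alternative, condition on the three events of Step 2. Each item has $\chi_iz_{\pi(i)}=q^{-1/2}$ with probability at least $qk_2/(4d)\ge2T/n$, and the same holds for $-q^{-1/2}$. With probability tending to one, there are at least $T$ items of each kind. Then every user has a nonnegative benchmark, and half of the users have a benchmark of at least $gT$. The expected regret is $O(n^{\psi_0})=o(gT)$. By Markov's and Chebyshev's inequalities, the total reward of the extended run exceeds $ngT/4$ with probability tending to one. In that case the test declares the alternative, either because some signs run out or because its run coincides with the extended one.

Both error probabilities tend to zero, which contradicts Assumption \ref{bpc}.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{APS}
Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{NeurIPS}.

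\bibitem[Ariu et~al.(2020)]{Ariu}
Ariu, K., Ryu, N., Yun, S.-Y. and Prouti\`ere, A. (2020). Regret in online recommendation systems. \emph{NeurIPS}.

\bibitem[Auer(2002)]{Auer}
Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. \emph{Journal of Machine Learning Research} 3, 397--422.

\bibitem[Baby and Pal(2024)]{BabyPal}
Baby, D. and Pal, S. (2024). Online matrix completion: a collaborative approach with hott items. arXiv:2408.05843.

\bibitem[Brennan and Bresler(2020)]{BB20}
Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}.

\bibitem[Brennan et~al.(2018)]{BBH}
Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}.

\bibitem[Bresler et~al.(2014)]{BCS}
Bresler, G., Chen, G. H. and Shah, D. (2014). A latent source model for online collaborative filtering. \emph{NeurIPS}.

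\bibitem[Bresler and Karzand(2021)]{BK}
Bresler, G. and Karzand, M. (2021). Regret bounds and regimes of optimality for user-user and item-item collaborative filtering. \emph{IEEE Transactions on Information Theory} 67.

\bibitem[Bubeck et~al.(2013)]{BWV}
Bubeck, S., Wang, T. and Viswanathan, N. (2013). Multiple identifications in multi-armed bandits. \emph{ICML}.

\bibitem[Chernozhukov et~al.(2018)]{DML}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal} 21, C1--C68.

\bibitem[Fuller(1987)]{Fuller}
Fuller, W. A. (1987). \emph{Measurement Error Models}. Wiley.

\bibitem[Jain and Pal(2022)]{JainPal}
Jain, P. and Pal, S. (2022). Online low rank matrix completion. arXiv:2209.03997.

\bibitem[Jedra et~al.(2024)]{Jedra}
Jedra, Y., R\'eveillard, W., Stojanovic, S. and Proutiere, A. (2024). Low-rank bandits via tight two-to-infinity singular subspace recovery. \emph{ICML}. arXiv:2402.15739.

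\bibitem[Jun et~al.(2019)]{Jun}
Jun, K.-S., Willett, R., Wright, S. and Nowak, R. (2019). Bilinear bandits with low-rank structure. \emph{ICML}.

\bibitem[Lee et~al.(2023)]{Lee}
Lee, C.-W., Liu, Q., Abbasi-Yadkori, Y., Jin, C., Lattimore, T. and Szepesv\'ari, C. (2023). Context-lumpable stochastic bandits. \emph{NeurIPS}. arXiv:2306.13053.

\bibitem[Lu and Zhang(2026)]{LuZhang}
Lu, C. and Zhang, Z. (2026). Optimal online regret for context-lumpable bandits. arXiv:2610.18258.

\bibitem[Ma and Wu(2015)]{MaWu}
Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{The Annals of Statistics} 43, 1089--1116.

\bibitem[Nakatsukasa(2020)]{Naka}
Nakatsukasa, Y. (2020). Fast and stable randomized low-rank matrix approximation. arXiv:2009.11392.

\bibitem[Pal et~al.(2023a)]{Lattice}
Pal, S., Suggala, A. S., Shanmugam, K. and Jain, P. (2023a). Optimal algorithms for latent bandits with cluster structure. arXiv:2301.07040.

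\bibitem[Pal et~al.(2023b)]{Blocked}
Pal, S., Suggala, A. S., Shanmugam, K. and Jain, P. (2023b). Blocked collaborative bandits: online collaborative filtering with per-item budget constraints. \emph{NeurIPS}. arXiv:2311.03376.

\bibitem[Tropp(2012)]{Tropp}
Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.
\end{thebibliography}
\end{document}
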